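# An LM Type Specification Test for Semiparametric Panel Data Models with More Restrictions than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the standard normal limit of Korolev's (2019) series specification test for fixed effects panels. With $n$ units and spline bases, his theorem requires $o(n^{1/3})$ parameters, $o(n^{1/3})$ restrictions, and a smooth null model. I construct a version of the statistic from forward and backward recursive residuals. It allows $o(n/\log n)$ parameters, $o(n^2)$ restrictions, and predetermined regressors. The undersmoothing condition is replaced by a weaker one that is necessary and sufficient. In the partially linear model, any positive smoothness of either the unknown function or the regressor density is enough, and the test attains the minimax rate in cases that call for more restrictions than observations. Lower bounds show that neither growth rate can be increased in general.

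## 1 Introduction

Semiparametric panel data models combine fixed effects with a regression function that is only partly specified, and the specified part needs to be tested. Building on Hong and White (1995), Korolev (2019) estimates the null model with $m_n$ series terms and checks whether the residuals are correlated with $r_n$ further terms. His main theorem shows that the normalized Lagrange Multiplier (LM) statistic is asymptotically standard normal.

That theorem has three limitations. First, even with splines it needs $m_n,r_n=o(n^{1/3})$, together with a high level condition on the variance estimator. Second, an approximation error of order $m_n^{-\alpha}$ must satisfy
$$n m_n^{-2\alpha}/\sqrt{r_n}\to0, \tag{1.1}$$
which then forces $\alpha>5/4$. Third, the regressors must be strictly exogenous. Dynamic models are left as an open problem.

Later work relaxes parts of this. The leave-out methods of Anatolyev and Sølvsten (2023) and Kolesár et al. (2026) allow the number of strictly exogenous regressors to be proportional to the sample size. They need the unrestricted regression to be estimable, so under (1.1) they would still require $\alpha>1/4$. Sunada et al. (2026) study series tests of a null model of fixed dimension. Breunig and Chen (2024) allow endogeneity, with at most about $\sqrt n$ series terms. Mikusheva et al. (2026) allow feedback in a fixed number of regressors alongside many strictly exogenous controls.

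Quadratic forms in more than $n$ moments appear in Chen and Qin (2010), Robins et al. (2016), and Dovì et al. (2024). Tests that are robust to first-stage error appear in Lundborg et al. (2024) and Escanciano (2026). I know of no null limit that covers both more restrictions than observations and a nuisance dimension close to $n$.

In this paper I obtain such a limit. For splines and similar bases, the comparison is as follows.

| | Parameters $m_n$ | Restrictions $r_n$ | (1.1) can hold if | Regressors |
|---|---|---|---|---|
| Korolev (2019) | $o(n^{1/3})$ | $o(n^{1/3})$ | $\alpha>5/4$ | strictly exogenous |
| Leave-out tests | $O(n)$ | $O(n)$ | $\alpha>1/4$ | strictly exogenous |
| Theorem 1 below | $o(n/\log n)$ | $o(n^2)$ | $\alpha>0$ | may be predetermined |

Theorem 1 also drops the high level condition and the fourth moment assumption, and it replaces (1.1) with an exact condition. In the partially linear model, the exact condition can hold when the unknown function is merely bounded. Under strict exogeneity, leave-out tests permit a value of $m_n$ that is larger by a logarithmic factor. I show that no test can recover this factor once regressors may be predetermined.

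The statistic has to be modified, because Korolev's robust version inverts a matrix of rank at most $n$. The modification combines several known ideas. Recursive residuals go back to Brown et al. (1975). The recursion is a stochastic approximation in the sense of Polyak and Juditsky (1992), applied to instrumental variables by Chen et al. (2023). Agrawalla et al. (2025) use such recursions for inference on linear functionals in nearly linear dimension. The product form of the bias is an idea of Donald and Newey (1994).

Section 2 describes the test. Section 3 gives its asymptotic theory and the lower bounds. Section 4 concludes. Proofs are in the Appendix.

## 2 The Model and Proposed Test

The model is
$$Y_{it}=g(X_{it})+\mu_i+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,$$
where $\mu_i$ is a fixed effect and $T\ge2$ is fixed. The null hypothesis $H_0$ is that $g=f(\cdot,\theta_0,h_0)$ for a known $f$, a finite-dimensional $\theta_0$, and unknown functions $h_0$.

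I write $m=m_n$ and $r=r_n$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Positive constants $c,C$ do not depend on $n$.

### 2.1 Series Terms and Instruments

Remove $\mu_i$ by first differencing or by the within transformation, and let $y_i$ be the vector of transformed outcomes. Three matrices have one row for each entry of $y_i$:

- $W_i$ contains the $m$ transformed series terms of the null model.
- $S_i$ contains $m$ instruments used for estimation.
- $Z_i$ contains the $r$ series terms used for testing.

Row $t$ of $S_i$ and $Z_i$ is measurable with respect to an information set $\mathcal I_{it}$, given which the transformed error has mean zero.

Korolev's setting is $\mathcal I_{it}=\sigma(X_{i1},\dots,X_{iT})$ and $S_i=W_i$. If only $E[\varepsilon_{it}\mid X_{i1},\dots,X_{it},\mu_i]=0$, one takes first differences and $\mathcal I_{it}=\sigma(X_{i1},\dots,X_{i,t-1})$. This covers lagged outcomes.

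### 2.2 Test Statistic

Fix an integer $L\ge5$. Divide the units into consecutive blocks $I_1,\dots,I_L$ of size $N=\lfloor n/L\rfloor$, and set $\gamma=(\log n)/N$. I call $I_3,\dots,I_{L-1}$ the main blocks.

1. Using sums over $I_1$, compute
$$\hat G=\frac1N\sum S_i'W_i,\qquad \hat Q=\frac1N\sum S_i'S_i,\qquad \hat\Gamma_0=(\hat G')^{-1}\frac1N\sum W_i'Z_i .$$
Let $\hat\Gamma=\hat Q^{-1/2}\operatorname{clip}(\hat Q^{1/2}\hat\Gamma_0)$, where clip lowers every singular value above $\sqrt{\log n}$ to that level. Put $\hat Z_i=Z_i-S_i\hat\Gamma$.

2. Starting from a zero coefficient vector, run through $I_2,\dots,I_{L-1}$ in increasing order and compute
$$\hat e_j=y_j-W_j\beta_{j-1},\qquad \beta_j=\beta_{j-1}+\gamma\hat G^{-1}S_j'\hat e_j,\qquad u_j=\hat Z_j'\hat e_j. \tag{2.1}$$

3. Start from zero again and run the same recursion through $I_L,\dots,I_3$ in decreasing order. Call the resulting scores $v_i$.

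4. Let $\mathcal P$ be the set of pairs $(j,i)\in I_k\times I_l$ with $3\le k<l\le L-1$. Reject for large values of
$$t_{FB}=\frac{\sum_{(j,i)\in\mathcal P}u_j'v_i}{\big(\sum_{(j,i)\in\mathcal P}(u_j'v_i)^2\big)^{1/2}} .$$

Set $t_{FB}=0$ if an inverse or the ratio is undefined. The statistic is unchanged by nonsingular transformations of the columns of $W_i$ or $S_i$.

Two properties drive the theory. Given $I_1$, the two factors of each product $u_j'v_i$ are independent. Also, (2.1) telescopes:
$$\sum_{j=j_0+1}^{j_1}S_j'\hat e_j=\gamma^{-1}\hat G(\beta_{j_1}-\beta_{j_0}). \tag{2.2}$$
This identity takes the place of the projection property of least squares in Korolev's argument.

## 3 Asymptotic Theory

### 3.1 Behavior of the Test Statistic under $H_0$

**Assumption 1.** Units are i.i.d. Their distribution may depend on $n$.

**Assumption 2.**

(a) After normalizing so that $E[W_i'W_i]=E[S_i'S_i]=I_m$, we have $\|W_i\|,\|S_i\|\le\zeta_W$, and the smallest singular value of $G=E[S_i'W_i]$ is at least $c$.

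(b) $\|E[Z_i'Z_i]\|\le C$ and $\|Z_i\|\le\zeta_Z$.

The bounds $\zeta_W,\zeta_Z$ may grow with $n$. For splines, typically $\zeta_W^2=O(m)$ and $\zeta_Z^2=O(r)$. The condition on $G$ is automatic when $S_i=W_i$.

Define the population coefficient, residual, and partialled-out terms by
$$\beta^*=G^{-1}E[S_i'y_i],\quad e_i=y_i-W_i\beta^*,\quad \Gamma=(G')^{-1}E[W_i'Z_i],\quad \tilde Z_i=Z_i-S_i\Gamma .$$
Then $E[S_i'e_i]=0$ and $E[\tilde Z_i'W_i]=0$. Let
$$\chi_i=\tilde Z_i'e_i,\qquad \nu=E[\chi_i]=E[\tilde Z_i'y_i],\qquad \Omega=\operatorname{Var}(\chi_i).$$

**Assumption 3.**

(a) $E\|y_i\|^2\le C$, and $E[e_{it}^21\{|e_{it}|>M\}\mid\mathcal I_{it}]\le\tau(M)$ for all $M\ge0$. Here $\tau$ is a fixed bounded function with $\tau(M)\to0$ as $M\to\infty$.

(b) $\operatorname{tr}\Omega\ge cr$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $r\to\infty$, and*
$$\zeta_W^2(\log n)/n\to0, \tag{3.1}$$
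$$\zeta_Z^2/(n\sqrt r)\to0. \tag{3.2}$$
*Let $\lambda_n=|\mathcal P|^{1/2}\|\nu\|^2/\|\Omega\|_F$, which is of exact order $n\|\nu\|^2/\sqrt r$. Then, whether or not $H_0$ holds,*
$$t_{FB}=(1+o_p(1))\lambda_n+\xi_n,\qquad \xi_n\xrightarrow{d}N(0,1).$$
*In particular, $t_{FB}\xrightarrow{d}N(0,1)$ if and only if*
$$n\|\nu\|^2/\sqrt r\to0. \tag{3.3}$$

Under $H_0$, we have $\nu=E[\tilde Z_i'R_i]$, where $R_i$ is the transformed error of any series approximation to $f$. Hence $\|\nu\|^2\le CE\|R_i\|^2$, and (1.1) implies (3.3).

Only the restricted model has to be identified. This answers Korolev's question about dynamic panels: non-identification of the unrestricted model does not obstruct the test.

**Remark 1.** Theorem 1 covers the hypotheses of Korolev's Theorem 1, read with $r\to\infty$ and with conditional error variances bounded below, both of which his proof uses.

Let $k=m+r$ and let $\zeta(k)$ be his bound on the full basis. His conditions include (1.1) and $\zeta(k)^2mk/n\to0$. The former gives $k^{2\alpha+1/2}\ge n$ eventually, so $\zeta(k)^2(\log n)/n\to0$. The two together give $\zeta(k)m^{-\alpha}\to0$. Thus $e_i$ differs from the transformed error by a bounded amount, and his fourth moment bound yields Assumption 3(a).

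If a suitable scaling of $Z_i$ is unknown, orthonormalize $(W_i,Z_i)$ by Gram–Schmidt on a spare block. By inequality (A.6) below, the resulting population Gram matrix tends to the identity in operator norm. Assumptions 2 and 3(b) and conditions (3.1)–(3.3) then hold conditionally on that block, with probability approaching one.

**Remark 2.** Splitting the sample costs a constant factor in local power. When $\Omega=I_r$, $\lambda_n$ is asymptotically the usual LM drift $n\|\nu\|^2/\sqrt{2r}$ times $\sqrt{(L-3)(L-4)}/L$. This factor tends to one as $L$ grows.

I now give primitive conditions for the partially linear model, which is Korolev's leading example. Let $X_{it}=(X_{1it},X_{2it})\in[0,1]^{d_1}\times[0,1]^{d_2}$, with $d_1,d_2\ge1$ and $d=d_1+d_2$. Let $\mathcal N\subset L^2([0,1]^d)$ be the space of functions $x_1'\theta+h(x_2)$.

Fix $K\ge16$. For $a>0$, let $\mathcal C^a$ be the Hölder ball of order $a$ and radius $K$. Let $\mathcal C^0$ be the set of measurable functions bounded by $K$.

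**Assumption 4.**

(a) $X_i=(X_{i1},\dots,X_{iT})$ has a density $p$ with $1/K\le p\le K$. For a given $b\in[0,1]$, $|p(x)-p(x')|\le K\|x-x'\|^b$ whenever $x$ and $x'$ differ only in their $x_2$ coordinates.

(b) $E[\varepsilon_i\mid X_i]=0$, $E[\varepsilon_i\varepsilon_i'\mid X_i]\succeq I_T/K$, and $E[\varepsilon_{it}^4\mid X_i]\le K$.

The case $b=0$ imposes no smoothness. Let $\mathcal H_0$ be the set of distributions that satisfy Assumptions 1 and 4 with $g=x_1'\theta+h(x_2)$, $\|\theta\|\le K$, and $h\in\mathcal C^a$.

Use the within transformation and $S_i=W_i$. Fix an integer $q\ge a$ and powers of two $J_W,J_1,J_2$ with $J_2\le J_W$. Let $\mathcal V$ be the space of piecewise polynomials in $x_2$, of degree at most $q$ in each variable, on cubes of side $1/J_W$. The columns of $W_i$ come from $x_1$ and $\mathcal V$, with the constant removed.

The columns of $Z_i$ come from the piecewise polynomials in $x$ of the same degree, on boxes with sides $1/J_1$ in $x_1$ and $1/J_2$ in $x_2$. Take an $L^2$-orthonormal basis in which each function is supported on one box. Thus $m\asymp J_W^{d_2}$ and $r\asymp J_1^{d_1}J_2^{d_2}$.

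**Theorem 2.** *Suppose that $J_1,J_2\to\infty$, $m=o(n/\log n)$, $r=o(n^2)$, and*
$$n\,m^{-2(a+b)/d_2}/\sqrt r\to0. \tag{3.4}$$
*Then $t_{FB}\xrightarrow{d}N(0,1)$ uniformly over $\mathcal H_0$.*

These conditions can be met whenever $a+b>0$. For example, take $J_2=J_W$, $m\asymp n/\log^2n$, and $r\asymp n^2/\log n$. Smaller values of $r$ are better against smooth alternatives when (3.4) permits them.

### 3.2 Behavior of the Test Statistic under Alternatives

Let $0<s\le q$. Define $\mathcal H_1(\rho)$ in the same way as $\mathcal H_0$, but with $g=x_1'\theta+h(x_2)+\delta(x)$. Here $\delta\in\mathcal C^s$ is orthogonal to $\mathcal N$ and $\|\delta\|_2\ge\rho$. Put $\rho_n^*=n^{-2s/(4s+d)}$.

**Theorem 3.**

*(a) Under the rate conditions of Theorem 2, $t_{FB}\xrightarrow{p}\infty$ for every fixed distribution that satisfies Assumptions 1 and 4 with a bounded $g\notin\mathcal N$.*

*(b) Suppose that $4s+d>2d_2$ and $(a+b)/d_2>2s/(4s+d)$. Take $m\asymp n/\log^2n$ and $J_1=J_2\asymp n^{2/(4s+d)}$. Then Theorem 2 applies, and $t_{FB}\xrightarrow{p}\infty$ uniformly over $\mathcal H_1(\rho_n)$ whenever $\rho_n/\rho_n^*\to\infty$.*

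*(c) If $\rho_n/\rho_n^*\to0$, the minimum power of any test over $\mathcal H_1(\rho_n)$ exceeds its size over $\mathcal H_0$ by at most $o(1)$.*

The rate $\rho_n^*$ is the classical testing rate (Ingster, 1993; Guerre and Lavergne, 2002), and part (c) uses Ingster's argument. The new content is part (b).

The choice of $r$ in part (b) meets Korolev's conditions only if $s>5d/4$, and it exceeds the sample size if $s<d/4$. When $a=s$, $b=0$, and $d_1\ge d_2$, part (b) applies for every $s>0$. When $d_2=1$ and $b\ge1/2$, it applies for every $s>0$ with no smoothness of $h$.

### 3.3 Sharpness of the Conditions

The following bounds apply to all tests. In parts (b) and (c), Assumptions 1–3 hold with absolute constants, and $\nu=0$ under the null.

**Theorem 4.**

*(a) If $a=b=0$, there is a fixed smooth alternative satisfying Assumption 4 at which, for every $n$, the power of every test is at most its size over $\mathcal H_0$.*

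*(b) For every $r$, there is a model with $m=0$ and $\zeta_Z^2=r$ in which no test has power exceeding its size by $0.1$ against all alternatives with $\|\nu\|=\frac12\min\{1,r^{1/4}/\sqrt n\}$.*

*(c) Let $r\ge2$, $m\le n$, $m(\log n)/n\to\infty$, and $\kappa>0$. There is a model with predetermined regressors, $\zeta_W^2=O(m)$, and $\zeta_Z^2=O(r+\log^2n)$ in which the minimum power of any test over $\|\nu\|\ge n^{-\kappa}$ exceeds its size by at most $o(1)$.*

Part (a) is an analogue of the impossibility result of Shah and Peters (2020). With Theorems 2 and 3(a), it shows that a consistent test with uniform asymptotic level exists if and only if $a+b>0$.

Part (b) shows that the separation $r^{1/4}/\sqrt n$ in Theorem 1 is optimal. It also shows that $r=o(n^2)$ is necessary for detecting every sequence with $\|\nu\|$ bounded away from zero.

Part (c) shows that every polynomial separation rate is lost beyond $n/\log n$ parameters. Its proof uses moment matching, as in Lepski et al. (1999) and Zeng et al. (2024).

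## 4 Conclusion

A series LM type statistic can retain its standard normal limit with nearly $n$ parameters and nearly $n^2$ restrictions. This removes almost all smoothness requirements on the null model and covers dynamic panels.

I have not determined what happens at the boundary $m\asymp n/\log n$, or the minimax rate outside the range of Theorem 3(b). The statistic depends on the ordering of the units, and its finite sample performance remains to be studied.

## Appendix A Proofs

### A.1 Proof of Theorem 1

For a random vector $X$, define
$$|X|_o=\|E[XX']\|^{1/2},\qquad |X|_F=\|E[XX']\|_F^{1/2}.$$
Each is a supremum of $(E[X'BX])^{1/2}$ over a set of positive semidefinite matrices $B$, so each satisfies the triangle inequality. I use three facts:
$$|X|_F\le r^{1/4}|X|_o\ \ (X\in\mathbb R^r),\qquad |D'X|_F\le\|D'D\|_F^{1/2}|X|_o,\qquad E(X'Y)^2\le|X|_F^2|Y|_F^2. \tag{A.1}$$
In the second, $D$ is nonrandom, and the bound follows from $D'E[XX']D\preceq|X|_o^2D'D$. In the third, $X$ and $Y$ are independent, so the left side equals $\operatorname{tr}(E[XX']E[YY'])$.

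The assumptions and the Cauchy–Schwarz inequality bound $\|\beta^*\|$, $\|\Gamma\|$, and $\|E[\tilde Z_i'\tilde Z_i]\|$ by $C$. Let $e_i^M$ have entries $e_{it}1\{|e_{it}|>M\}$. For $A_i\in\{S_i,\tilde Z_i\}$ and a unit vector $v$, conditioning on $\mathcal I_{it}$ gives
$$E(v'A_i'e_i^M)^2\le T\sum_tE\big[(A_{it}v)^2(e_{it}^M)^2\big]\le C\tau(M). \tag{A.2}$$
Taking $M=0$ bounds $|S_i'e_i|_o$, $\|\nu\|$, and $\|\Omega\|$ by $C$. With Assumption 3(b), this gives $\|\Omega\|_F\asymp\sqrt r$. Since $|\mathcal P|\asymp n^2$, it follows that $\lambda_n\asymp n\|\nu\|^2/\sqrt r$.

From now on I condition on $I_1$, on the event of Lemma A.1. All bounds are uniform on that event.

**Step 1. Truncate the scores.** We have $\|\tilde Z_i\|\le\zeta_Z+C\zeta_W$. By (3.1) and (3.2), we can let $M_n\to\infty$ so slowly that
$$\bar\chi_i=\tilde Z_i'(e_i-e_i^{M_n})-E\big[\tilde Z_i'(e_i-e_i^{M_n})\big]$$
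satisfies $\|\bar\chi_i\|^2\le B_n$ for some constants $B_n=o(n\sqrt r)$.

The vectors $\chi_i-\nu-\bar\chi_i$ are i.i.d. and centered, and their $|\cdot|_o$ norm tends to zero by (A.2). Hence $\Sigma=E[\bar\chi_i\bar\chi_i']$ satisfies $\|\Sigma-\Omega\|\to0$ and $\|\Sigma\|_F/\|\Omega\|_F\to1$. Combining this with Lemma A.2 gives, for each main block $I_k$ and uniformly in $j\in I_k$,
$$|u_j-\nu-\bar\chi_j|_F=o(r^{1/4}),\qquad \Big|\sum_{j\in I_k}(u_j-\nu-\bar\chi_j)\Big|_F=o(N^{1/2}r^{1/4}). \tag{A.3}$$
The same bounds hold with $v_j$ in place of $u_j$.

**Step 2. Expand the numerator.** Let $F_k=\sum_{j\in I_k}\bar\chi_j$, and write
$$\sum_{j\in I_k}u_j=N\nu+F_k+A_k,\qquad \sum_{i\in I_l}v_i=N\nu+F_l+A_l^{\leftarrow}.$$
For $k<l$, the pair $(F_k,A_k)$ depends on blocks $2,\dots,k$, while $(F_l,A_l^\leftarrow)$ depends on blocks $l,\dots,L$. The two pairs are therefore independent. Moreover,
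$$|N\nu+F_k|_F\le CN^{1/2}r^{1/4}(1+\sqrt{\lambda_n}).$$

Expand the inner product of the two block sums. By (A.1) and (A.3), the terms containing $A_k$ or $A_l^\leftarrow$ have $L^2$ norm $o(N\sqrt r)(1+\sqrt{\lambda_n})$. The term $N\nu'(F_k+F_l)$ has $L^2$ norm at most
$$CN^{3/2}\|\nu\|\le CNr^{1/4}\sqrt{\lambda_n},$$
so it obeys the same bound. Summing over the finitely many pairs of blocks gives
$$\frac{\sum_{\mathcal P}u_j'v_i}{|\mathcal P|^{1/2}\|\Omega\|_F}=\lambda_n+\frac{\sum_{\mathcal P}\bar\chi_j'\bar\chi_i}{|\mathcal P|^{1/2}\|\Omega\|_F}+o_p(1+\lambda_n). \tag{A.4}$$
The middle term converges to $N(0,1)$ by Lemma A.3.

**Step 3. Approximate the denominator.** Because $\|\nu\|\le C$ and $r\to\infty$, (A.3) shows that $|u_j-\bar\chi_j|_F$ and $|v_i-\bar\chi_i|_F$ are $o(r^{1/4})$. Write
$$u_j'v_i-\bar\chi_j'\bar\chi_i=(u_j-\bar\chi_j)'v_i+\bar\chi_j'(v_i-\bar\chi_i).$$
Each product has independent factors, so (A.1) gives $E\sum_{\mathcal P}(u_j'v_i-\bar\chi_j'\bar\chi_i)^2=o(n^2r)$. By the triangle inequality in $\mathbb R^{\mathcal P}$ and Lemma A.3, the denominator of $t_{FB}$ equals $|\mathcal P|^{1/2}\|\Omega\|_F(1+o_p(1))$. With (A.4), this proves the expansion.

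If $\lambda_n\to0$, the limit is $N(0,1)$. Otherwise $\lambda_n$ tends to a limit in $(0,\infty]$ along a subsequence, and along it $t_{FB}$ has a shifted normal limit or diverges. ∎

### A.2 Proof of Theorem 2

Theorem 1 applies along arbitrary sequences of distributions, so it suffices to check its conditions with uniform constants. For a function $\phi$, let $\ddot\phi_i$ be the within transformation of $(\phi(X_{it}))_{t\le T}$. The bounds on $p$ give
$$E\|\ddot\phi_i\|^2\asymp\Big\|\phi-\int\phi\Big\|_2^2. \tag{A.5}$$

**Step 1. Verify Assumptions 2 and 3 for any bounded $g$.** By (A.5) and the equivalence of norms for polynomials on a box, Assumption 2 holds with $\zeta_W^2\le Cm$ and $\zeta_Z^2\le Cr$. This also gives (3.1) and (3.2).

Write $W_i\beta^*=\ddot w_i^*$, where $w^*=(x_1-\frac12)'\theta^*+w_2$ and $w_2\in\mathcal V$ has mean zero. Since $\ddot w^*$ is an orthogonal projection of $\ddot g$, (A.5) gives $\|\theta^*\|+\|w_2\|_2\le C$. Thus $g_1=g-(x_1-\frac12)'\theta^*$ is bounded. For $\phi\in\mathcal V$, the normal equations give
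$$\Big(1-\frac1T\Big)\sum_tE\big[\phi(X_{2it})w_2(X_{2it})\big]=\sum_tE\Big[\phi(X_{2it})\Big\{\ddot g_{1,it}+\frac1T\sum_{t'\ne t}w_2(X_{2it'})\Big\}\Big]\le C\|\phi\|_1,$$
where the inequality uses $p\le K$.

Take $\phi=w_21_Q$ for a cube $Q$ of the grid. Then $\|w_21_Q\|_2^2\le C|Q|^{1/2}\|w_21_Q\|_2$, so $\sup_Q|w_2|\le C$ by equivalence of norms. Hence $e_i-\ddot\varepsilon_i$ is bounded, and Assumption 3(a) follows.

Let $z_1,\dots,z_r$ be the basis functions behind $Z_i$. Each is supported on a set whose $x_1$ section has measure $J_1^{-d_1}$. By Cauchy–Schwarz, its projection on $\mathcal N$ has squared norm at most $CJ_1^{-d_1}\to0$. Since $\tilde Z_i'\ddot\varepsilon_i=\tilde Z_i'\varepsilon_i$, conditioning on $X_i$ and using (A.5) gives
$$\operatorname{tr}\Omega\ge K^{-1}E\|\tilde Z_i\|_F^2\ge c\sum_{l=1}^r\operatorname{dist}(z_l,\mathcal N)^2\ge cr .$$

**Step 2. Bound the bias.** Let $R$ be the residual from the $L^2$ projection of $h$ on $\mathcal V$. Taylor's theorem gives $\|R\|_2\le CJ_W^{-a}$, and this bound is trivial for $a=0$.

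For a unit vector $v$, write $\tilde Z_iv=\ddot\phi_i$, where $\phi$ is $\sum_lv_lz_l$ minus a mean-zero function in the span of $x_1$ and $\mathcal V$. Then $\|\phi\|_2\le C$ by (A.5). Because the grids are nested, $\phi(x_1,\cdot)\in\mathcal V$ for every $x_1$.

Let $\bar p$ be $p$ with each $x_{2t}$ replaced by the center of its cube, so that $|p-\bar p|\le CJ_W^{-b}$. For all $t$ and $t'$, the product $\phi(x_t)\bar p(x)$ belongs to $\mathcal V$ as a function of $x_{2t'}$. It is therefore orthogonal to $R(x_{2t'})$. Consequently,
$$|v'\nu|=\Big|\int\ddot\phi'\ddot R\,(p-\bar p)\Big|\le CJ_W^{-(a+b)} .$$
Thus (3.4) implies (3.3). ∎

### A.3 Proof of Theorem 3

Step 1 of Section A.2 verifies the assumptions of Theorem 1 under the alternatives. The map $g\mapsto\nu(g)=E[\tilde Z_i'\ddot g_i]$ is linear.

Let $\delta\perp\mathcal N$, and let $z=\sum_lv_lz_l$ be its $L^2$ projection on the span of the $z_l$. Then $\|v\|\le\|\delta\|_2$. Let $\Pi$ denote population residualization on $W_i$. By (A.5),
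$$v'\nu(\delta)=E\big[(\Pi\ddot z_i)'\Pi\ddot\delta_i\big]\ge c\|\delta\|_2^2-C\|\delta-z\|_2\|\delta\|_2 .$$
Therefore $\|\nu(\delta)\|\ge c\|\delta\|_2-C\|\delta-z\|_2$.

(a) Write $g=f+\delta$ with $f\in\mathcal N$ and $0\ne\delta\perp\mathcal N$. All grids become fine, so $\|\nu(f)\|\to0$ and $\|\delta-z\|_2\to0$. Hence $\|\nu\|$ is eventually bounded away from zero, and $\lambda_n\asymp n/\sqrt r\to\infty$.

(b) The first inequality in the statement ensures $J_2\le J_W$ eventually, and the second gives (3.4). Here $r^{1/4}/\sqrt n\asymp\rho_n^*$. Step 2 of Section A.2 gives $\|\nu(f)\|=o(\rho_n^*)$, and $\|\delta-z\|_2\le CJ_1^{-s}\le C\rho_n^*$. Thus $\lambda_n\ge c(\rho_n/\rho_n^*)^2\to\infty$.

(c) Take $X_i$ uniform, $\mu_i=0$, and conditionally independent outcomes $Y_{it}\in\{-1,1\}$ with means $\delta(X_{it})$.

Let $\psi$ be the second derivative, in the first coordinate of $x_1$, of a smooth bump supported in $(0,1)^d$. Scale it so that $\|\psi\|_2=1$. With $J=\lceil n^{2/(4s+d)}\rceil$ and signs $\omega_l$, put
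$$\delta(x)=\rho_n\sum_{l\in\{0,\dots,J-1\}^d}\omega_l\,\psi(Jx-l).$$
Then $\delta\perp\mathcal N$ and $\|\delta\|_2=\rho_n$. Its Hölder norm is $O(\rho_nJ^s)=o(1)$, so these distributions eventually belong to $\mathcal H_1(\rho_n)$. Since $(nT)^2\rho_n^4/J^d\to0$, Lemma A.4 shows that their mixture approaches the distribution with $\delta=0$ in total variation. ∎

### A.4 Proof of Theorem 4

(a) Let $\delta_0(x_1)=\epsilon\cos(2\pi x_{11})$, where $x_{11}$ is the first coordinate of $x_1$ and $\epsilon>0$ is small and fixed. Then $\delta_0\perp\mathcal N$. Partition $[0,1]^{d_2}$ into equal cubes, and let $\omega(x_2)$ assign an independent random sign to each cube.

Given $\omega$, set $\mu_i=0$ and draw all $nT$ observations independently. Let $X$ have density $1+\omega(x_2)\delta_0(x_1)$, and let $Y\in\{-1,1\}$ have conditional mean $\omega(x_2)/2$. Each such distribution is in $\mathcal H_0$.

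If the values of $X_2$ fall in distinct cubes, averaging over $\omega$ gives each observation the relative density
$$E_\omega\big[(1+\omega\delta_0)(1+y\omega/2)\big]=1+y\delta_0/2 .$$
This is the alternative with uniform $X$ and $g=\delta_0/2$. For fixed $n$, the probability of distinct cubes tends to one as the partition is refined, which proves the claim.

(b) Let $T=2$, $\mu_i=0$, $X_{i1}=0$, and $Y_{i1}=0$. Let $X_{i2}$ be uniform on $\{1,\dots,r\}$, and let $Z_i$ contain its indicators multiplied by $\sqrt r$. Let $Y_{i2}\in\{-1,1\}$ have conditional mean $g(X_{i2})$.

The null is $g=0$. The alternatives are $g(l)=\pm\rho$ for $l\geq 1$, with $\rho=\frac12\min\{1,r^{1/4}/\sqrt n\}$. They have $\|\nu\|=\rho$ and $\operatorname{tr}\Omega=r-\rho^2$. By Lemma A.4, their mixture is within $\frac12(e^{1/32}-1)^{1/2}<0.1$ of the null in total variation.

(c) **Step 1. Construct the model.** Let $T=2$, with states $0,1,\dots,m+r-1$. The regressor $X_{i1}$ equals $0$ with probability $\pi_n=1/\log^2n$ and equals each $l\in\{1,\dots,m\}$ with probability $1/(2m)$. The other states share the remaining mass equally. Transitions to $X_{i2}$ are as follows:

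- State $0$ moves to a uniform draw from $\{1,\dots,m\}$.
- State $l\in\{1,\dots,m\}$ moves to $m+1$ with probability $p_l\in[1/4,3/4]$ and otherwise stays.
- All other states stay.

Set $g(0)=\theta$, $g(l)=1/p_l$ for $1\le l\le m$, and $g=0$ elsewhere, with $|\theta|\le4$. The null model says that $g$ vanishes outside $\{1,\dots,m\}$.

Let $\varepsilon_{i1}=g(X_{i2})-E[g(X_{i2})\mid X_{i1}]$. Draw $\varepsilon_{i2}\sim N(0,1)$ and $\mu_i\sim N(0,n^2)$ independently of each other and of $X_i$. The regressors are then predetermined. With $\bar h=m^{-1}\sum_l1/p_l$,
$$y_i=Y_{i2}-Y_{i1}=(\bar h-\theta)1\{X_{i1}=0\}-1\{1\le X_{i1}\le m\}+\varepsilon_{i2}.$$

Let $W_i$ contain the differenced indicators of states $1,\dots,m$, and let $S_i$ contain their first-period indicators. Before normalization, both Gram matrices have eigenvalues of order $1/m$, and $E[S_i'W_i]=-\operatorname{diag}(p_l)/(2m)$. Thus Assumption 2(a) holds with $\zeta_W^2=O(m)$.

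Let $Z_i$ contain the first-period indicators of the other $r$ states, scaled to have unit second moments. Then
$$e_i=\varepsilon_{i2}-\varepsilon_{i1}-\theta1\{X_{i1}=0\},\qquad \|\nu\|=|\theta|/\log n,\qquad \operatorname{tr}\Omega\ge r-1 .$$
The remaining assumptions and the bound on $\zeta_Z$ follow.

**Step 2. Match moments.** Let $\ell=\lceil(\kappa/3)\log n\rceil$ and $B\sim\operatorname{Bin}(\ell,1/2)$. Let $E_0$ and $E_1$ denote expectation for $p=1/4+B/(2\ell)$ given that $B$ is even and odd, respectively. Then
$$E_0\phi(p)-E_1\phi(p)=2^{1-\ell}\sum_{j=0}^\ell(-1)^j\binom\ell j\phi\Big(\frac14+\frac j{2\ell}\Big).$$
This vanishes for polynomials of degree below $\ell$. For $\phi(p)=1/p$, it equals
$$\frac{2^{1-\ell}\,\ell!\,(2\ell)^{-\ell}}{\prod_{j=0}^\ell\big(1/4+j/(2\ell)\big)}\ge(4e)^{-\ell}.$$

Under the null, draw the $p_l$ independently from the first law and set $\theta=0$. Under the alternative, draw them from the second law and set $\theta=E_1[1/p]-E_0[1/p]$. Since $\log(4e)<3$, we have $\|\nu\|\ge n^{-\kappa}$ for large $n$.

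**Step 3. Compare the mixtures.** Under both priors, $\bar h-\theta$ has mean $E_0[1/p]$ and variance at most $16/m$. Replace it by that mean in the law of $y_i$. The expected Kullback–Leibler divergence caused by this change is at most $8n\pi_n/m\to0$.

Given $(X_i,y_i)$, the level $Y_{i1}$ is normal with bounded mean and variance $n^2$. Setting that mean to zero costs a total divergence of $O(1/n)$. By Pinsker's inequality, both changes are negligible in total variation. After them, the law of the outcomes given the regressors is free of $(p_1,\dots,p_m)$ and is the same under both hypotheses.

Let $n_l=\#\{i:X_{i1}=l\}$. Given the first-period states, the likelihood of the transitions is a product of polynomials in $p_l$ of degrees $n_l$. The two modified mixtures therefore coincide on the event $\max_{1\le l\le m}n_l<\ell$. Its complement has probability at most
$$m\big(en/(m\ell)\big)^\ell\to0,$$
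because $n/(m\ell)\to0$, $\ell\asymp\log n$, and $m\le n$. ∎

### A.5 Auxiliary Lemmas

Lemmas A.1–A.3 assume the conditions of Theorem 1. Let $\eta_n=\zeta_W\sqrt{(\log n)/n}$, which tends to zero.

**Lemma A.1.** *Let $D=\hat\Gamma-\Gamma$. With probability approaching one,*
$$\|\hat G\|+\|\hat G^{-1}\|\le C,\qquad \|\hat G^{-1}G-I_m\|\le1/4,\qquad \|D'D\|_F\le\sqrt{\eta_nr}.$$

*Proof.* I use Theorem 1.6 of Tropp (2012). Let $A_i$ be independent centered $m\times m$ matrices with $\|A_i\|\le B$, and suppose that $\|\sum E[A_iA_i']\|$ and $\|\sum E[A_i'A_i]\|$ are at most $V$. Then
$$P\Big(\Big\|\sum A_i\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2/2}{V+Bx/3}\Big). \tag{A.6}$$
For the centered summands of $N\hat G$ and $N\hat Q$, we can take $B=2\zeta_W^2$ and $V=N\zeta_W^2$. Also, $m\le T\zeta_W^2\le n$ eventually. Hence $\|\hat G-G\|+\|\hat Q-I_m\|=O_p(\eta_n)$, which gives the first two claims.

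Next, $\hat\Gamma_0-\Gamma=(\hat G')^{-1}N^{-1}\sum_{I_1}W_i'\tilde Z_i$. The summands are centered and satisfy $E\|W_i'\tilde Z_i\|_F^2\le C\zeta_W^2r$. Therefore $\|\hat\Gamma_0-\Gamma\|_F=O_p(\zeta_W\sqrt{r/n})$.

Clipping is the Frobenius projection on an operator norm ball. That ball is convex and contains $\hat Q^{1/2}\Gamma$ with probability approaching one. Thus $\|D\|_F=O_p(\zeta_W\sqrt{r/n})$, while $\|D\|=O_p(\sqrt{\log n})$. It follows that $\|D'D\|_F\le\|D\|\|D\|_F=O_p(\eta_n\sqrt r)$. ∎

**Lemma A.2.** *Conditionally on $I_1$ and on the event of Lemma A.1, for each main block $I_k$,*
$$\max_{j\in I_k}|u_j-\chi_j|_F=o(r^{1/4}),\qquad \Big|\sum_{j\in I_k}(u_j-\chi_j)\Big|_F=o(N^{1/2}r^{1/4}).$$
*The same holds for $v_j$.*

*Proof.* By symmetry it suffices to treat the forward pass. Number its steps $j=1,2,\dots$, so that the main blocks have $j>N$. Put $\Delta_j=\beta_j-\beta^*$.

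The vector $\Delta_{j-1}$ is independent of unit $j$. For $A_j\in\{S_j,\tilde Z_j\}$ and a unit vector $v$, this gives
$$E(v'A_j'W_j\Delta_{j-1})^2\le|\Delta_{j-1}|_o^2\,E\|W_j'A_jv\|^2\le C\zeta_W^2|\Delta_{j-1}|_o^2. \tag{A.7}$$
Since $\hat e_j=e_j-W_j\Delta_{j-1}$, we obtain $|S_j'\hat e_j|_o^2\le C(1+\zeta_W^2|\Delta_{j-1}|_o^2)$. Now write
$$\Delta_j=(I_m-\gamma\hat G^{-1}G)\Delta_{j-1}+\gamma\hat G^{-1}(S_j'\hat e_j+G\Delta_{j-1}).$$
The last bracket is $S_j'\hat e_j$ minus its mean given the past. The second moment matrices of the two terms therefore add. Since $\gamma\zeta_W^2\to0$, for large $n$,
$$|\Delta_j|_o^2\le(1-3\gamma/4)^2|\Delta_{j-1}|_o^2+C\gamma^2\big(1+\zeta_W^2|\Delta_{j-1}|_o^2\big)\le(1-\gamma)|\Delta_{j-1}|_o^2+C\gamma^2 .$$
Because $\|\Delta_0\|\le C$ and $e^{-\gamma N}=1/n\le\gamma$, it follows that $|\Delta_j|_o^2\le C\gamma$ for all $j\ge N$.

Using $\hat Z_j=\tilde Z_j-S_jD$, we have
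$$u_j-\chi_j=-\tilde Z_j'W_j\Delta_{j-1}-D'S_j'\hat e_j .$$

The first term is a martingale difference, because $E[\tilde Z_j'W_j]=0$. By (A.7), its $|\cdot|_o$ norm is at most $C\eta_n$, and that of its block sum is at most $C\eta_n\sqrt N$.

For the second term, $|S_j'\hat e_j|_o\le C$, and (2.2) gives
$$\Big|\sum_{j\in I_k}S_j'\hat e_j\Big|_o\le C\gamma^{-1/2}\le C\sqrt N .$$
The claims follow from (A.1) and $\|D'D\|_F=o(\sqrt r)$. ∎

**Lemma A.3.** *Let $V_n=|\mathcal P|\,\|\Sigma\|_F^2$. Then*
$$V_n^{-1/2}\sum_{\mathcal P}\bar\chi_j'\bar\chi_i\xrightarrow{d}N(0,1),\qquad V_n^{-1}\sum_{\mathcal P}(\bar\chi_j'\bar\chi_i)^2\xrightarrow{p}1 .$$

*Proof.* The argument follows Hall (1984). We have $V_n\asymp n^2r$, $\|\Sigma\|\le C$, and $\|\bar\chi_i\|^2\le B_n=o(n\sqrt r)$. Hence
$$\alpha_1:=E(\bar\chi_1'\bar\chi_2)^4\le B_n^2\|\Sigma\|_F^2=o(n^2r^2),\qquad \alpha_2:=E(\bar\chi_1'\Sigma\bar\chi_1)^2\le CB_n\|\Sigma\|_F^2=o(nr^2).$$

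Let $U_l=\sum_{3\le k<l}F_k$. The first sum in the lemma has martingale differences $U_l'\bar\chi_i$ for $i\in I_l$. Conditioning on $\bar\chi_i$ shows that each has fourth moment at most $n\alpha_1+3n^2\alpha_2$. These moments sum to $o(V_n^2)$, which gives the Lyapunov condition.

The conditional variances sum to $N\sum_lU_l'\Sigma U_l$, which has mean $V_n$. Moreover,
$$\operatorname{Var}(U_l'\Sigma U_l)\le n\alpha_2+2n^2\operatorname{tr}\Sigma^4=o(n^2r^2).$$
The sum of conditional variances is therefore $V_n(1+o_p(1))$. These two facts give the first claim by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1).

The second sum has mean $V_n$. Its terms are independent unless they share an index, so its variance is at most $C(n^2\alpha_1+n^3\alpha_2)=o(V_n^2)$. ∎

**Lemma A.4.** *Let $\psi_1,\dots,\psi_k$ have disjoint supports, with $|\psi_l|\le1$ and $E\psi_l(X)^2=\rho^2/k$. Let $P_\omega$ be the law of $n'$ i.i.d. pairs $(X,Y)$ with $Y\in\{-1,1\}$ and $E[Y\mid X]=\sum_l\omega_l\psi_l(X)$. Let $P_0$ be the law with $E[Y\mid X]=0$. The total variation distance between $P_0$ and the average of $P_\omega$ over $\omega\in\{-1,1\}^k$ is at most*
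$$\tfrac12\big\{\exp\big(n'^2\rho^4/(2k)\big)-1\big\}^{1/2}.$$

*Proof.* The likelihood ratio of one pair is $1+Y\sum_l\omega_l\psi_l(X)$. With independent sign vectors $\omega$ and $\omega'$, the averaged likelihood ratio has second moment
$$E\Big(1+\frac{\rho^2}k\sum_l\omega_l\omega_l'\Big)^{n'}\le\cosh(n'\rho^2/k)^k\le\exp\big(n'^2\rho^4/(2k)\big)$$
under $P_0$. The Cauchy–Schwarz inequality completes the proof. ∎
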